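\documentclass{scrartcl}

\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\pCuIC}{\textup{pCuIC}}
\newcommand{\two}{\ensuremath{\mathrm{pCuIC}_2}}
\newcommand{\fib}{\mathsf f}
\newcommand{\ord}{\mathsf o}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Elim}{\mathsf{Elim}}
\newcommand{\Let}[2]{\mathsf{let}\ #1\ \mathsf{in}\ #2}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\app}{\operatorname{app}}
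\newcommand{\lam}{\operatorname{lam}}
\newcommand{\refl}{\operatorname{refl}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\II}{\mathbb I}
\newcommand{\isContr}{\mathsf{isContr}}
\newcommand{\isEquiv}{\mathsf{isEquiv}}
\newcommand{\isProp}{\mathsf{isProp}}
\newcommand{\isSet}{\mathsf{isSet}}

\title{Consistency of Cumulative Inductive Types with Univalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predicative calculus of cumulative inductive constructions (\pCuIC) of Timany and Sozeau adds to the type theory of Coq subtyping and judgemental equalities between inductive types. Its consistency rests on a set-theoretic model, in which univalence is false.

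We give a model in simplicial sets in which subtyping is still literal inclusion. It interprets \pCuIC{} together with a second hierarchy of sorts, contained in the first, that is univalent and has its own impredicative $\Prop$ and cumulative inductive families. If there are infinitely many inaccessible cardinals, it follows that \pCuIC{} is consistent with univalence, excluded middle for h-propositions and choice for h-sets, provided that the index types of each family lie in the sort of the family. Without this proviso univalence is refutable. Parameters may be non-uniform and of any size. We take the rules for inductive blocks in an argument-by-argument form. As in \pCuIC, there are no nested or higher inductive types and no inductive types in $\Prop$.
\end{abstract}

\section{Introduction}

This paper gives a homotopical model of \pCuIC, the calculus with which \citet{TS17,TS18} justified the cumulative inductive types of Coq (now Rocq). Their main theorem is the soundness of a model in ZFC with infinitely many inaccessible cardinals, built on that of \citet{LW11}. In that model any two proofs of an equation coincide, so it does not cover developments that assume univalence. Such developments have a use for the feature. The authors of the HoTT library expected cumulative inductive types to remove most of their difficulties with universes, and they pointed out the lack of a semantics covering both homotopy type theory and the features of Coq's kernel \citep[\S\S1, 3.1]{HoTTLib}.

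The simplicial model of univalence \citep{KL21} does not apply as it stands. It interprets annotated terms and has no subtyping. In \pCuIC{} one term inhabits many types, $\Prop$ is a subtype of every universe, and constructors from different inductive blocks can be judgementally equal. The set-theoretic model copes with this because its elements exist independently of their types. Recent work makes cumulativity explicit instead. \citet{CS26} relate implicit and explicit presentations with $\beta\eta$-conversion for cumulativity of universes, without covariance of products. \citet{SS26} derive cumulative inductive types in a calculus with coercions; the interpretations of subtyping by inclusion that they list are in sets and in partial equivalence relations. We know of no earlier model of univalence for the subtyping rules of \pCuIC.

We keep the interpretation by inclusion and change the supply of elements. All terms take their values in one simplicial set $V$, the cofree simplicial set on a von Neumann universe, and types are simplicial subsets of $V$. Cofreeness has two consequences. The trace encoding of functions \citep{Acz99} can be performed pointwise, which accounts for $\Prop$ and for covariance of products. Also, every small fibration can be embedded in $V$ extending a given partial embedding, which makes the fibrant subsets a univalent universe. A constructor of an indexed family stores a path to its index. The constant path does not depend on the ambient type, so the equations between constructors of different blocks hold strictly.

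\subsection{Contributions}

We define a calculus \two{} that contains \pCuIC{} and adds \emph{fibrant} sorts $\Prop^\fib\preceq\Prop$ and $\Type^\fib_i\preceq\Type_i$. The fibrant sorts obey the rules of \pCuIC{} subject to the \emph{index condition}: the index types of an inductive family must lie in the sort of the family. This is the discipline of Coq's \texttt{indices-matter} option. Remark~\ref{rem:source} says exactly how we read the published rules for blocks.

\begin{enumerate}
\item We prove that \two{} is sound for a model in simplicial sets (Theorem~\ref{thm:sound}). Levels below $N\le\omega$ need inaccessibles $\kappa_i$ for $i\le N$. Parameters need not be uniform, whereas \citet{TS17} place an inductive type in its universe only when they are.
\item The fibrant sorts satisfy univalence, proof irrelevance, excluded middle for h-propositions and choice for h-sets (Theorem~\ref{thm:axioms}). Under the hypothesis of \citet{TS17}, \two{} with these axioms is therefore consistent (Corollary~\ref{cor:main}). This contains their consistency theorem, and it shows that \pCuIC{} with the index condition is consistent with univalence.
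\item The index condition cannot be dropped (Proposition~\ref{prop:sharp}). This is folklore, and we include a proof.
\end{enumerate}

Several ingredients are borrowed. The extension theorems for Kan fibrations are those of \citet{KLV}. The use of two hierarchies comes from \citet{Voe13} and \citet{ACKS}. Our universes are variants of those of \citet{HS97}, presheaves are presented by similar arrow-indexed families in \citet{Ped20}, and the role of realignment is explained by \citet{GSS}. Fibrancy of W-types is due to \citet{BM15}, and storing paths in constructors is a known technique \citep[Appendix B]{CHS}. In sets, non-uniform parameters were treated by \citet{Bar12}, whose idea of looking only at reachable parameters we use. What is new is the model in $V$ and the proof that univalence holds in it together with the subtyping and equality rules of \pCuIC.

\paragraph{Notation.} We write $\equiv$ for syntactic identity, $\simeq$ for judgemental equality and $\preceq$ for subtyping. A single letter often stands for a sequence of terms or for a telescope.

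\section{\pCuIC{} with univalent sorts}\label{sec:syntax}

A \emph{sort} is a pair $s=(m,\ell)$ of a \emph{mode} $m\in\{\fib,\ord\}$, fibrant or ordinary, and a \emph{level} $\ell\ge-1$. We put $\fib<\ord$ and order sorts componentwise. The ordinary sorts are written $\Prop=(\ord,-1)$ and $\Type_i=(\ord,i)$, and the fibrant ones $\Prop^\fib$ and $\Type^\fib_i$. Terms and contexts are given by
\begin{align*}
t,u,A,B::={}&x\mid s\mid \Pi x{:}A.\,B\mid\lambda x{:}A.\,t\mid t\,u\mid\Let{x:=t:A}{u}\\
&\mid D.d\mid D.c\mid\Elim(t;D.d;a;Q;f),\\
\Gamma::={}&\cdot\mid\Gamma,x:A\mid\Gamma,x:=t:A\mid\Gamma,D,
\end{align*}
where $D$ ranges over the inductive blocks of Section~\ref{sec:blocks}. Terms are taken up to renaming of bound variables. A variable declared in a context is fresh for the earlier entries and for its own type and body.

Judgements about telescopes and sequences are read entry by entry. Each entry of a telescope is considered in the context extended by the earlier entries, taken from the left-hand side in a comparison. In typing a sequence against a telescope, earlier terms are substituted into later types. An equation $\Gamma\vdash t\simeq t'$ written without a type is one that holds at some type.

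\subsection{Basic constructions}

The sort $(m_1,\ell_1)\cdot(m_2,\ell_2)$ of a product has mode $\max(m_1,m_2)$. Its level is $-1$ if $\ell_2=-1$ and $\max(\ell_1,\ell_2)$ otherwise.
\begin{mathpar}
\inferrule[WF-empty]{ }{\WF(\cdot)}\and
\inferrule[WF-hyp]{\Gamma\vdash A:s}{\WF(\Gamma,x:A)}\and
\inferrule[WF-def]{\Gamma\vdash t:A}{\WF(\Gamma,x:=t:A)}\and
\inferrule[Sort]{\WF(\Gamma)\\ \ell<\ell'}{\Gamma\vdash(m,\ell):(m,\ell')}\and
\inferrule[Var]{\WF(\Gamma)\\ (x:A)\in\Gamma\text{ or }(x:=t:A)\in\Gamma}{\Gamma\vdash x:A}\and
\inferrule[Let]{\Gamma,x:=t:A\vdash u:B}{\Gamma\vdash\Let{x:=t:A}{u}:B[t/x]}\and
\inferrule[Prod]{\Gamma\vdash A:s_1\\ \Gamma,x:A\vdash B:s_2}{\Gamma\vdash\Pi x{:}A.\,B:s_1\cdot s_2}\and
\inferrule[Lam]{\Gamma,x:A\vdash t:B\\ \Gamma\vdash\Pi x{:}A.\,B:s}{\Gamma\vdash\lambda x{:}A.\,t:\Pi x{:}A.\,B}\and
\inferrule[App]{\Gamma\vdash t:\Pi x{:}A.\,B\\ \Gamma\vdash u:A}{\Gamma\vdash t\,u:B[u/x]}
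\end{mathpar}

\subsection{Inductive types and their eliminators}\label{sec:blocks}

A \emph{block} $D$ has a mode $m$ and a telescope $p:P$ of parameters. It declares finitely many types $d$, at least one, and finitely many constructors $c$:
\begin{align*}
d&:\Pi p{:}P.\,\Pi z{:}Z_d.\,s_d, &s_d&=(m,\ell_d),\quad\ell_d\ge0,\\
c&:\Pi p{:}P.\,\Pi x{:}A_c.\,R_{c1}\to\dots\to R_{ck}\to d_c\,p\,t_c, &R_{cj}&\equiv\Pi y{:}W_{cj}.\,d_{cj}\,q_{cj}\,u_{cj}.
\end{align*}
Here $k$ depends on $c$. The types of the block do not occur in the telescopes $P,Z_d,A_c,W_{cj}$ or in the sequences $t_c,q_{cj},u_{cj}$. The parameters $q_{cj}$ of a recursive argument may differ from $p$. Nothing depends on a recursive argument, so we list these arguments last; another order only permutes arguments in what follows. The \emph{shape} of $D$ consists of its mode, its names, the maps $c\mapsto d_c$ and $(c,j)\mapsto d_{cj}$, and the lengths of its telescopes. Levels are not part of the shape.

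The rule \textsc{Ind-WF} concludes $\WF(\Gamma,D)$ from the following premises, for all $d,c,j$:
\begin{gather*}
\WF(\Gamma,p:P,z:Z_d),\qquad \Gamma,p:P\vdash A_c:s_{d_c},\qquad \Gamma,p:P,x:A_c\vdash t_c:Z_{d_c},\\
\Gamma,p:P,x:A_c\vdash W_{cj}:s_{d_c},\qquad s_{d_{cj}}\le s_{d_c},\\
\Gamma,p:P,x:A_c,y:W_{cj}\vdash(q_{cj},u_{cj}):(P,Z_{d_{cj}}),\\
\Gamma,p:P\vdash Z_d:s_d\quad\text{if $m=\fib$}\qquad\text{(the \emph{index condition})}.
\end{gather*}
If $\WF(\Gamma)$ and $D\in\Gamma$, the rules \textsc{Ind-type} and \textsc{Ind-constr} give $D.d$ and $D.c$ their declared types, with each name $d'$ replaced by $D.d'$. We make this replacement silently from now on. Applications of $D.d$ and $D.c$ displayed in rules always have the full number of arguments.

Given motives $Q=(Q_d)_d$, the type of the case for $c$ is
\[
C_c\equiv\Pi p{:}P.\,\Pi x{:}A_c.\,\Pi r_1{:}R_{c1}.\,H_1\to\dots\,\Pi r_k{:}R_{ck}.\,H_k\to Q_{d_c}\,p\,t_c\,(D.c\,p\,x\,r),
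\]
where $H_j\equiv\Pi y{:}W_{cj}.\,Q_{d_{cj}}\,q_{cj}\,u_{cj}\,(r_j\,y)$. In the next rule $s$ must be fibrant if $D$ is.
\begin{mathpar}
\inferrule[Ind-Elim]{\WF(\Gamma)\\ D\in\Gamma\\ \Gamma\vdash Q_{d'}:\Pi p{:}P.\,\Pi z{:}Z_{d'}.\,D.d'\,p\,z\to s\ \text{ for all }d'\\ \Gamma\vdash f_c:C_c\ \text{ for all }c\\ \Gamma\vdash t:D.d\,a\,b}{\Gamma\vdash\Elim(t;D.d;a;Q;f):Q_d\,a\,b\,t}
\end{mathpar}
Here $a$ are the parameters and $b$ the indices. For uniform parameters, the familiar eliminator with fixed parameters is obtained by quantifying over its motive and cases inside $Q$.

\subsection{Judgemental equality}

Judgemental equality is reflexive on typed terms, symmetric and transitive. It has the following congruence and computation rules, where $x$ is fresh in \textsc{Eta}.
\begin{mathpar}
\inferrule{\Gamma\vdash A\simeq A':s_1\\ \Gamma,x:A\vdash B\simeq B':s_2}{\Gamma\vdash\Pi x{:}A.\,B\simeq\Pi x{:}A'.\,B':s_1\cdot s_2}\and
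\inferrule{\Gamma\vdash t\simeq t':\Pi x{:}A.\,B\\ \Gamma\vdash u\simeq u':A}{\Gamma\vdash t\,u\simeq t'\,u':B[u/x]}\and
\inferrule{\Gamma\vdash A\simeq A':s\\ \Gamma,x:A\vdash t\simeq t':B\\ \Gamma\vdash\Pi x{:}A.\,B:s'}{\Gamma\vdash\lambda x{:}A.\,t\simeq\lambda x{:}A'.\,t':\Pi x{:}A.\,B}\and
\inferrule{\Gamma\vdash A\simeq A':s\\ \Gamma\vdash t\simeq t':A\\ \Gamma,x:=t:A\vdash u\simeq u':B}{\Gamma\vdash(\Let{x:=t:A}{u})\simeq(\Let{x:=t':A'}{u'}):B[t/x]}\and
\inferrule[Beta]{\Gamma,x:A\vdash t:B\\ \Gamma,x:A\vdash B:s\\ \Gamma\vdash u:A}{\Gamma\vdash(\lambda x{:}A.\,t)\,u\simeq t[u/x]:B[u/x]}\and
\inferrule[Eta]{\Gamma\vdash t:\Pi x{:}A.\,B}{\Gamma\vdash t\simeq\lambda x{:}A.\,t\,x:\Pi x{:}A.\,B}\and
\inferrule[Delta]{\WF(\Gamma)\\ (x:=t:A)\in\Gamma}{\Gamma\vdash x\simeq t:A}\and
\inferrule[Zeta]{\Gamma\vdash t:A\\ \Gamma,x:=t:A\vdash u:B}{\Gamma\vdash(\Let{x:=t:A}{u})\simeq u[t/x]:B[t/x]}
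\end{mathpar}
The congruence rule for $\Elim$ is \textsc{Ind-Elim} with equations in place of the typings of $Q$, $f$ and $t$, and with an equation $a\simeq a'$ for the parameters.

The rule \textsc{Iota} has the premises of \textsc{Ind-Elim} with $t\equiv D'.c\,a\,w\,r$, for any block $D'$ of the same shape as $D$. With $\tau=[a/p,w/x]$, its conclusion is
\begin{gather*}
\Gamma\vdash\Elim(t;D.d;a;Q;f)\simeq f_c\,a\,w\,r_1\,h_1\cdots r_k\,h_k:Q_d\,a\,b\,t,\\
\text{where }h_j\equiv\lambda y{:}W_{cj}\tau.\,\Elim(r_j\,y;D.d_{cj};q_{cj}\tau;Q;f).
\end{gather*}

\subsection{Cumulativity}

Subtyping is transitive and is preserved when a well-typed hypothesis is added at the end of the context. The rule \textsc{Cum} changes the type $A$ of a typing or of an equation to $B$ when $\Gamma\vdash A\preceq B$. In addition:
\begin{mathpar}
\inferrule[Cum-Sort]{s\le s'}{\Gamma\vdash s\preceq s'}\and
\inferrule[Eq-Cum]{\Gamma\vdash A\simeq B:s}{\Gamma\vdash A\preceq B}\and
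\inferrule[Cum-Prod]{\Gamma\vdash A\simeq A':s\\ \Gamma,x:A\vdash B\preceq B'}{\Gamma\vdash\Pi x{:}A.\,B\preceq\Pi x{:}A'.\,B'}
\end{mathpar}
Let $D,D'\in\Gamma$ have the same shape. The rule \textsc{Ind-leq} concludes $\Gamma\vdash D\preceq D'$ from
\begin{gather*}
\Gamma,p:P\vdash Z_d\preceq Z'_d,\qquad\Gamma,p:P\vdash A_c\preceq A'_c,\qquad\Gamma,p:P,x:A_c\vdash t_c\simeq t'_c,\\
\Gamma,p:P,x:A_c\vdash W_{cj}\simeq W'_{cj},\qquad\Gamma,p:P,x:A_c,y:W_{cj}\vdash(q_{cj},u_{cj})\simeq(q'_{cj},u'_{cj})
\end{gather*}
for all $d,c,j$. It compares neither the parameter types nor the levels. In the remaining rules $D$ and $D'$ have the same shape, and $a$ includes both parameters and indices.
\begin{mathpar}
\inferrule[C-Ind]{\Gamma\vdash D\preceq D'\\ \Gamma\vdash D.d\,a:s\\ \Gamma\vdash D'.d\,a:s'}{\Gamma\vdash D.d\,a\preceq D'.d\,a}\and
\inferrule[Ind-Eq]{\Gamma\vdash D.d\,a\preceq D'.d\,a\\ \Gamma\vdash D'.d\,a\preceq D.d\,a\\ \Gamma\vdash D.d\,a:s\\ \Gamma\vdash D'.d\,a:s}{\Gamma\vdash D.d\,a\simeq D'.d\,a:s}\and
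\inferrule[Constr-Eq]{\Gamma\vdash D'.d\,a\preceq D.d\,a\\ \Gamma\vdash D.c\,w:D.d\,a\\ \Gamma\vdash D'.c\,w:D'.d\,a}{\Gamma\vdash D.c\,w\simeq D'.c\,w:D.d\,a}
\end{mathpar}
The mirror image of \textsc{Constr-Eq} follows by symmetry. This completes the definition of \two.

\begin{example}\label{ex:id}
Let $\mathsf{Id}_i$ be the fibrant block with parameters $A:\Type^\fib_i$ and $a:A$, index $z:A$, sort $\Type^\fib_i$, and one constructor, which has no arguments and has index $a$. Then $\mathsf{Id}_i\preceq\mathsf{Id}_j$ for all $i,j$. Hence the identity types $\mathsf{Id}_i\,A\,a\,z$ and $\mathsf{Id}_j\,A\,a\,z$ are judgementally equal whenever both are well typed, and so are their reflexivity proofs. Let $\Sigma_i$ be the fibrant block with parameters $A:\Type_i^\fib$ and $B:A\to\Type_i^\fib$, no index, sort $\Type_i^\fib$, and one constructor with arguments $a:A$ and $b:B\,a$. The same equations hold for it. The type of pointed types of level $i$ is a subtype of that of level $j\ge i$.
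\end{example}

\begin{remark}\label{rem:source}
By \pCuIC{} we mean the part of \two{} that uses only ordinary sorts. This is the calculus of \citet{TS17}, with three points made explicit.
\begin{enumerate}
\item Their \textsc{Ind-WF} types each constructor as a whole. We ask for the typings of the individual arguments, which is what their model construction uses.
\item Their \textsc{Ind-leq} compares recursive arguments in a context that does not bind the names of the block. We read this as equality of the domains and of the arguments of the recursive occurrence, in accordance with \textsc{Cum-Prod}.
\item In \textsc{Iota} the constructor carries the same parameters as the eliminator, and in \textsc{Constr-Eq} the blocks have the same shape.
\end{enumerate}
The part of \two{} that uses only fibrant sorts is a copy of \pCuIC{} with the index condition imposed.
\end{remark}

\section{Simplicial background}

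We work in ZFC. Fix $1\le N\le\omega$ and increasing inaccessible cardinals $\kappa_i$ for $i\le N$, and write $\mathbf V_\kappa$ for the von Neumann universe of rank $\kappa$. Arrows of the simplex category $\Delta$ are coded by hereditarily finite sets and act on the right of simplices. Fibration means Kan fibration. We use the standard model structure, which is simplicial and right proper and whose cofibrations are the monomorphisms.

Statements about elements, sets and functions are made in the internal logic of the topos of simplicial sets. This logic is intuitionistic and has unique choice. Statements about simplices, ordinals and syntax are external.

\subsection{A simplicial von Neumann hierarchy}

\begin{definition}
For $i\le N$, an $n$-simplex of $V^i$ is a function $v$ from the arrows of $\Delta$ with codomain $[n]$ to $\mathbf V_{\kappa_i}$. The action is $(v\theta)(\alpha)=v(\theta\alpha)$. We put $V=V^N$.
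\end{definition}

The $V^i$ form an increasing chain, and each simplex of $V^i$ is an element of $\mathbf V_{\kappa_i}$. Any function $h$ from the simplices of a simplicial set $X$ to $\mathbf V_{\kappa_i}$ gives a map
\[h^\sharp:X\to V^i,\qquad h^\sharp(x)(\alpha)=h(x\alpha).\]
Every map $g:X\to V^i$ has this form, with $h(x)=g(x)(\id)$.

Let $*\in V^0$ be the constant function with value $\emptyset$. We identify the names of constructors with distinct constant functions with values in $\mathbb N$. Tuples are formed pointwise: $\tup{a_1,\dots,a_k}(\alpha)$ is the finite sequence $(a_1(\alpha),\dots,a_k(\alpha))$. Tupling is injective and preserves each $V^i$.

\begin{definition}
An $n$-simplex of $\cS^i$ is a simplicial subset $S\subseteq\Delta^n\times V^i$ with fewer than $\kappa_i$ simplices; the action is by pullback. Put $S_\alpha=\{x\mid(\alpha,x)\in S\}$. We identify $S$ with the simplex $\alpha\mapsto\{S_\alpha\}$ of $V^i$. Elements of $\cS=\cS^N$ are called \emph{sets}.
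\end{definition}

The identification is injective and commutes with the action. Thus $\cS^i$ is a subobject both of $V^i$ and of the power object of $V$. The second inclusion gives sets their membership relation, and sets with the same members are equal.

A \emph{family} over a simplicial set $G$ is a simplicial subset $X\subseteq G\times V$. We write $G.X$ for $X$ regarded as an object over $G$, and $X_\gamma=\{x\mid(\gamma,x)\in X\}$ for its \emph{fibre} over a simplex $\gamma$. Maps $G\to\cS^i$ are the same as families whose fibres are contained in $V^i$ and have size less than $\kappa_i$. In particular, a simplicial subset of $V^i$ with fewer than $\kappa_i$ simplices is a global element of $\cS^i$. Since $\cS^i$ has at most $\kappa_i$ simplices, $\cS^i\in\cS^{i+1}$ for $i<N$.

\begin{lemma}[Realignment]\label{lem:realign}
Let $G'\subseteq G$, and let $Y\to G$ be a map whose fibres have size less than $\kappa_i$. Any $A':G'\to\cS^i$ with an isomorphism $\varphi:Y|_{G'}\to G'.A'$ over $G'$ extends to a map $A:G\to\cS^i$ with an isomorphism $Y\to G.A$ over $G$.
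\end{lemma}
\begin{proof}
Write the second component of $\varphi$ as $h'^\sharp$. Extend $h'$ to a function $h$ from all simplices of $Y$ to $\mathbf V_{\kappa_i}$ that is injective on the fibre over each simplex outside $G'$. Then $h^\sharp$ extends $h'^\sharp$. The resulting map $Y\to G\times V^i$ is injective: over $G'$ it is $\varphi$, and elsewhere we evaluate at the identity. Let $A$ be its image.
\end{proof}

\subsection{Trace encoding}

For $n$-simplices $g,a$ of $V$, an $n$-simplex $A$ of $\cS$ and a map $f:A\to V$, put
\begin{align*}
\app(g,a)(\alpha)&=\{y\mid(a\alpha,y)\in g(\alpha)\},\\
(\lam_Af)(\alpha)&=\{(x,y)\mid x\in A_\alpha,\ y\in f(\alpha,x)(\id)\}.
\end{align*}
Both formulas commute with the action, so they define internal operations. Call $v\in V$ \emph{solid} if $v(\alpha)\ne\emptyset$ for all $\alpha$. Sets and tuples of positive length are solid.

\begin{lemma}\label{lem:trace}
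Let $A$ be a set and $f:A\to V$.
\begin{enumerate}
\item If $a\in A$, then $\app(\lam_Af,a)=f(a)$.
\item If $f$ is constantly $*$, then $\lam_Af=*$.
\item If $A\in\cS^i$ and $f$ takes values in $V^i$, then $\lam_Af\in V^i$.
\item If $\app(g,a)$ is solid, so is $g$. If $\app(\lam_Af,a)$ is solid, then $a\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take all the data in dimension $n$. If $a\in A_\id$, then $a\alpha\in A_\alpha$, and the left side of (1) has at $\alpha$ the value $f(\alpha,a\alpha)(\id)=f(\id,a)(\alpha)$. Part (2) is immediate, and (3) follows from the regularity of $\kappa_i$. For (4), an element $y$ of $\app(g,a)(\alpha)$ gives the element $(a\alpha,y)$ of $g(\alpha)$. For $g=\lam_Af$ and $\alpha=\id$ this forces $a\in A_\id$.
\end{proof}

For a set $A$ and subobjects $X(a)\subseteq V$, $a\in A$, define
\[\textstyle\prod_{a\in A}X(a)=\{\lam_Af\mid f:A\to V\text{ and }f(a)\in X(a)\text{ for all }a\in A\}.\]
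By Lemma~\ref{lem:trace}(1), this is isomorphic to the categorical dependent product. It is monotone in $X$ with respect to inclusion. Dependent sums are collections of pairs.

\begin{lemma}\label{lem:small}
$\cS^i$ contains $\emptyset$ and the singletons of elements of $V^i$. It is closed under subsets, images of functions into $V^i$, external unions of fewer than $\kappa_i$ members, and dependent sums and products.
\end{lemma}
\begin{proof}
In each case the members lie in $V^i$, by Lemma~\ref{lem:trace}(3) for products. The fibres are subsets, images, unions or sets of functions formed from fewer than $\kappa_i$ sets of size less than $\kappa_i$. They have size less than $\kappa_i$ because $\kappa_i$ is inaccessible.
\end{proof}

A \emph{semantic telescope} $\Theta$ is a finite sequence of functions. The $j$th assigns a set to each sequence $a_1,\dots,a_{j-1}$ of members of the earlier entries. We write $a\in\Theta$ for a complete such sequence and identify it with its tuple. Where a set is expected, $\Theta$ stands for its set of tuples. We say that $\Theta$ \emph{lies in} a collection of sets if all its entries do.

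The operations $\lam_\Theta$, $\prod_{a\in\Theta}$ and $\app(g,a_1,\dots,a_k)$ are defined by iteration. Lemma~\ref{lem:trace} extends to them by induction on the length. In particular, for $a$ of the same length as $\Theta$,
\begin{equation}\label{eq:solid}
\text{if $\app(\lam_\Theta f,a)$ is solid, then $a\in\Theta$ and $\app(\lam_\Theta f,a)=f(a)$.}
\end{equation}
This lets us recover the types of the arguments of an inductive type or constructor without any syntactic inversion lemma.

\subsection{Fibrant sets and universes}

A family $X$ over $G$ is \emph{fibrant} if $G.X\to G$ is a fibration. Let $\cK\subseteq\cS$ consist of the $n$-simplices that are fibrant over $\Delta^n$, and put $\cU^i=\cK\cap\cS^i$. A horn inclusion has a representable codomain, so $A:G\to\cS$ factors through $\cK$ exactly when $A$ is fibrant.

\begin{lemma}\label{lem:fibrant}
Fibrant families are closed under reindexing, dependent sums, dependent products over sets in $\cK$, finite disjoint unions, and unions of chains.
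\end{lemma}
\begin{proof}
Reindexing is pullback and sums are composites. Pullback along a fibration preserves trivial cofibrations by right properness, so its right adjoint preserves fibrations. For the last two claims, a horn is connected and has finitely many non-degenerate simplices. A map from it therefore lands in one summand, or in one member of the chain.
\end{proof}

We quote the following from \citet[Theorem 14 and the proof of Theorem 28]{KLV}; see also \citet{KL21}.

\begin{theorem}\label{thm:KLV}
Let $\kappa$ be inaccessible. Call a map \emph{small} if its fibre over each simplex has size less than $\kappa$.
\begin{enumerate}
\item Every small fibration over a horn in $\Delta^n$ is the restriction of a small fibration over $\Delta^n$.
\item Let $G'\subseteq G$, let $Y\to G$ and $X'\to G'$ be small fibrations, and let $g':X'\to Y|_{G'}$ be a weak equivalence over $G'$. There are a small fibration $X\to G$ and a weak equivalence $g:X\to Y$ over $G$ whose restriction to $G'$ is isomorphic to $(X',g')$.
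\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:universe}
Each $\cU^i$ is a Kan complex. The object $\{S\in\cK\mid S\subseteq\{*\}\}$ is the discrete simplicial set on $\emptyset$ and $\{*\}$.
\end{lemma}
\begin{proof}
A horn in $\cU^i$ is a small fibration over the horn. Extend it by Theorem~\ref{thm:KLV}(1) and apply Lemma~\ref{lem:realign}. For the second claim, let $S\subseteq\Delta^n$ be a fibration that contains a vertex. The inclusion of that vertex in $\Delta^n$ is a trivial cofibration, so the identity of $\Delta^n$ lifts to $S$.
\end{proof}

\subsection{Paths}

Let $\II\in\cS^0$ be the image of the embedding $h^\sharp:\Delta^1\to V^0$, where $h$ is the inclusion of the simplices of $\Delta^1$ in $\mathbf V_{\kappa_0}$. For a set $Z$ and $t,z\in Z$, we define a set of witnesses of equality in each mode:
\begin{align*}
\Eq^\ord_Z(t,z)&=\{*\mid t=z\},&\refl^\ord t&=*,\\
\Eq^\fib_Z(t,z)&=\textstyle\{e\in\prod_{\iota\in\II}Z\mid\app(e,0)=t,\ \app(e,1)=z\},&\refl^\fib t&=\lam_\II(\iota\mapsto t).
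\end{align*}
Note that $\refl t$ does not depend on $Z$. We omit the mode when a statement holds in both.

\begin{lemma}\label{lem:path}\leavevmode
\begin{enumerate}
\item $\refl t\in\Eq_Z(t,t)$. If $Z\subseteq Z'$, then $\Eq_Z(t,z)\subseteq\Eq_{Z'}(t,z)$.
\item If $e\in\Eq_Z(t,z)\cap\Eq_Z(t,z')$, then $z=z'$. If $\refl t'\in\Eq_Z(t,z)$, then $t=z$ and $\refl t'=\refl z$.
\item $\Eq^\ord_Z(t,z)\in\cS^0$. If $Z\in\cU^i$, then $\Eq^\fib_Z(t,z)\in\cU^i$.
\item There is an operation $J$ with the following property. Let $t\in Z$, let $C(z,e)$ be sets for $z\in Z$ and $e\in\Eq_Z(t,z)$, and let $b\in C(t,\refl t)$. In fibrant mode assume that $Z$ and all $C(z,e)$ are in $\cK$. Then $J(Z,t,C,b;z,e)\in C(z,e)$ and $J(Z,t,C,b;t,\refl t)=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (1) and (2) follow from the definitions. In (3), sizes are given by Lemma~\ref{lem:small}. For $Z$ fibrant over $G$, the family $\Eq^\fib_Z$ is isomorphic to the fibrewise path space of $G.Z\to G$. This is a fibration over $G.Z\times_GG.Z$ because $\partial\Delta^1\to\Delta^1$ is a cofibration.

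In (4), take $J=b$ in ordinary mode. In fibrant mode let $G$ be the simplicial set of all $(Z,t,C,b)$, and $G^+$ that of all $(Z,t,C,b,z,e)$. The projection $G^+\to G$ has a section $G\to G^+$ that appends $(t,\refl t)$. The formula
\[(z,e),\iota\longmapsto\bigl(\app(e,\iota),\ \lam_\II(\iota'\mapsto\app(e,\min(\iota,\iota')))\bigr)\]
is a deformation of $G^+$ onto this section, which is therefore a trivial cofibration. The family $C$ is a fibration over $G^+$, and $b$ is a section of it over $G$. Choose $J$ to be an extension of that section to $G^+$.
\end{proof}

\section{The simplicial model and consistency}

From now on all levels in the syntax are below $N$. Sorts are interpreted by
\[
\sem\Prop=\{S\in\cS\mid S\subseteq\{*\}\},\quad\sem{\Type_i}=\cS^i,\quad\sem{\Prop^\fib}=\sem\Prop\cap\cK,\quad\sem{\Type^\fib_i}=\cU^i.
\]
An \emph{environment} $\rho$ is an element of the product of copies of $V$ indexed by the variables.

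\begin{definition}[The model]
By recursion on the term $t$ we define a partial function $\rho\mapsto\sem t\rho$ from environments to $V$. Sorts are interpreted as above, and
\begin{align*}
\sem x\rho&=\rho(x),&\sem{\Pi x{:}A.\,B}\rho&=\textstyle\prod_{a\in\sem A\rho}\sem B\rho[x\mapsto a],\\
\sem{t\,u}\rho&=\app(\sem t\rho,\sem u\rho),&\sem{\lambda x{:}A.\,t}\rho&=\lam_{\sem A\rho}(a\mapsto\sem t\rho[x\mapsto a]),
\end{align*}
and $\sem{\Let{x:=t:A}{u}}\rho=\sem u\rho[x\mapsto\sem t\rho]$. The left side is defined when all values on the right are defined, and those of $A$ and $B$ in the clauses for $\Pi$ and $\lambda$ are sets. The clauses for blocks and eliminators are Definitions~\ref{def:block} and~\ref{def:elim}.
\end{definition}

Any assertion about $\sem t\rho$ includes the assertion that it is defined.

\subsection{Modeling inductive types}

Fix a shape and levels $\ell_d$ with $\ell_{d_{cj}}\le\ell_{d_c}$ for all $c,j$. We reuse the letters of Section~\ref{sec:blocks} for semantic data.

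\begin{definition}
A \emph{signature} $\sigma$ consists of a semantic telescope $P$ and the following functions of $p\in P$, all of the lengths prescribed by the shape:
\begin{itemize}
\item telescopes $Z_d(p)$, which in fibrant mode lie in $\sem{s_d}$;
\item telescopes $A_c(p)$ lying in $\sem{s_{d_c}}$, and $t_c(p,x)\in Z_{d_c}(p)$ for $x\in A_c(p)$;
\item telescopes $W_{cj}(p,x)$ lying in $\sem{s_{d_c}}$, for $x\in A_c(p)$;
\item $q_{cj}(p,x,y)\in P$ and $u_{cj}(p,x,y)\in Z_{d_{cj}}(q_{cj}(p,x,y))$, for $y\in W_{cj}(p,x)$.
\end{itemize}
A \emph{state} is a tuple $(\sigma,d,p,z)$ with $p\in P$ and $z\in Z_d(p)$. Its level is $\ell_d$. The states form a simplicial set $\cB$.
\end{definition}

For a family $X$ over $\cB$ we write $X_d(p,z)$, leaving $\sigma$ implicit. Define
\begin{align*}
R_{cj}[X](p,x)&=\textstyle\prod_{y\in W_{cj}(p,x)}X_{d_{cj}}\bigl(q_{cj}(p,x,y),u_{cj}(p,x,y)\bigr),\\
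\Phi(X)_d(p,z)&=\bigcup_{c\,:\,d_c=d}\left\{\tup{c,x,r,e}\ \middle|\ \begin{array}{l}x\in A_c(p),\quad r_j\in R_{cj}[X](p,x)\text{ for all }j,\\ e\in\Eq_{Z_d(p)}(t_c(p,x),z)\end{array}\right\}.
\end{align*}
The operator $\Phi$ is monotone. Put $X^0=\emptyset$ and $X^{\xi+1}=\Phi(X^\xi)$, and take unions at limit ordinals. This is an increasing chain, and we let $I=X^{\kappa_N}$. Since it is built once over all signatures, $I$ is an internal function of the state.

\begin{lemma}\label{lem:ind}
We have $\Phi(I)=I$, and $I_d(p,z)\in\sem{s_d}$ for every state.
\end{lemma}
\begin{proof}
\emph{Small stages.} Fix $i<N$. At states of level at most $i$, the family $\Phi(X)$ depends only on the values of $X$ at such states. By induction, using Lemmas~\ref{lem:small} and~\ref{lem:path}(3), $X^\xi$ takes values in $\cS^i$ at these states for all $\xi<\kappa_i$. The index condition is used here to bound the path $e$. The parameters, which may be large, are not stored.

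\emph{Each fibre closes early.} Let $b=(\sigma,d,p,z)$ be an $n$-simplex of $\cB$ of level at most $i$. A \emph{position} of $b$ is a tuple $(c,x,j,\theta,y)$ in which $d_c=d$, $x$ is in the fibre of $A_c$ over $b$, $\theta$ is an arrow into $[n]$, and $y$ is in the fibre of $W_{cj}$ over $(b,x)\theta$. Its \emph{successor} is the simplex $(\sigma\theta,d_{cj},q_{cj},u_{cj})$ of $\cB$, with $q_{cj}$ and $u_{cj}$ evaluated at $(p\theta,x\theta,y)$. There are fewer than $\kappa_i$ positions, and their successors have level at most $i$. Unfolding the quantifier over $y$ in $R_{cj}[X]$ gives:
\begin{quote}
$\Phi(X)_b$ consists of those $\tup{c,x,r,e}\in\Phi(\cB\times V)_b$ such that, for every position of $b$ of the form $(c,x,j,\theta,y)$, the simplex $\app(r_j\theta,y)$ lies in the fibre of $X$ over its successor.
\end{quote}
Let $T$ be the closure of $\{b\}$ under successors. It is reached in $\omega$ steps, so $T$ and the set of all positions of members of $T$ have size less than $\kappa_i$. Choose an infinite regular cardinal $\mu<\kappa_i$ above the number of these positions.

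For $b'\in T$, an element of $\Phi(X^\mu)_{b'}$ refers to fewer than $\mu$ simplices of $X^\mu$. They all lie in some $X^\xi$ with $\xi<\mu$, so the element lies in $X^{\xi+1}_{b'}$. Thus $\Phi(X^\mu)_{b'}\subseteq X^\mu_{b'}$ for all $b'\in T$. As $T$ is closed under successors, induction on $\xi$ gives $X^\xi_{b'}\subseteq X^\mu_{b'}$ for all ordinals $\xi$ and all $b'\in T$. Hence $\Phi(I)_b=I_b=X^\mu_b$. This fibre is contained in $V^i$ and has size less than $\kappa_i$. Taking $i=\ell_d$ for each $b$ proves $\Phi(I)=I$ and $I_d(p,z)\in\cS^{\ell_d}$.

\emph{Fibrancy.} In fibrant mode, $\Phi(X)$ is isomorphic to a finite disjoint union of dependent sums, over $A_c$, of products of the families $R_{cj}[X]$ and $\Eq^\fib$. By Lemmas~\ref{lem:fibrant} and~\ref{lem:path}(3), it is fibrant if $X$ is. The empty family is fibrant, so by induction and Lemma~\ref{lem:fibrant} every $X^\xi$ is.
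\end{proof}

Let $\Theta_c$ be the telescope of all $(p,x,r)$ with $p\in P$, $x\in A_c(p)$ and $r_j\in R_{cj}[I](p,x)$. Put
\[\con_c=\lam_{\Theta_c}\bigl((p,x,r)\mapsto\tup{c,x,r,\refl t_c(p,x)}\bigr).\]
Since $\Phi(I)=I$, we have $\app(\con_c,p,x,r)\in I_{d_c}(p,t_c(p,x))$ for $(p,x,r)\in\Theta_c$.

\begin{definition}\label{def:block}
A block $D$ \emph{has a signature at} $\rho$ if the interpretations of its components, at $\rho$ extended by values for $p$, $x$, $y$ and the other telescope variables, are defined and form a signature. In that case
\[\sem{D.d}\rho=\lam_{p\in P,\,z\in Z_d(p)}I_d(p,z),\qquad\sem{D.c}\rho=\con_c.\]
Otherwise both are undefined.
\end{definition}

The next two lemmas justify cumulativity. In both, $\sigma$ and $\sigma'$ have the same shape but possibly different levels, and primes mark the data of $\sigma'$. Write $\sigma\le\sigma'$ if the following hold for all $d,c,j$ and all $p\in P\cap P'$:
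\begin{itemize}
\item $Z_d(p)\subseteq Z'_d(p)$ and $A_c(p)\subseteq A'_c(p)$;
\item $t_c(p,x)=t'_c(p,x)$, and $W_{cj}(p,x)=W'_{cj}(p,x)$ as telescopes, for $x\in A_c(p)$;
\item $q_{cj},u_{cj}$ agree with $q'_{cj},u'_{cj}$ at $(p,x,y)$, for such $x$ and all $y\in W_{cj}(p,x)$.
\end{itemize}

\begin{lemma}\label{lem:mono}
If $\sigma\le\sigma'$, $p\in P\cap P'$ and $z\in Z_d(p)$, then $I_d(p,z)\subseteq I'_d(p,z)$.
\end{lemma}
\begin{proof}
We prove $X^\xi_d(p,z)\subseteq I'_d(p,z)$ for all such data by induction on $\xi$. Only the successor step needs an argument. Let $\tup{c,x,r,e}\in\Phi(X^\xi)_d(p,z)$. Then $x\in A'_c(p)$, and $e\in\Eq_{Z'_d(p)}(t'_c(p,x),z)$ by Lemma~\ref{lem:path}(1).

For $y\in W_{cj}(p,x)$, the common value of $q_{cj}$ and $q'_{cj}$ lies in $P$ because $\sigma$ is a signature, and in $P'$ because $\sigma'$ is one. So the induction hypothesis applies at this new parameter, and $r_j\in R'_{cj}[I'](p,x)$. Hence the tuple lies in $\Phi(I')_d(p,z)=I'_d(p,z)$.
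\end{proof}

\begin{lemma}\label{lem:con}
Let $(\sigma,d,p,z)$ be a state. Suppose that $v=\app(\con'_c,p',x,r)$ lies in $I_d(p,z)$, where $p',x,r$ are arbitrary sequences of the right lengths. Then $d=d_c$, $(p,x,r)\in\Theta_c$, $z=t_c(p,x)$ and $v=\tup{c,x,r,\refl z}$.
\end{lemma}
\begin{proof}
Members of $I=\Phi(I)$ are tuples of length four, so $v$ is solid. By \eqref{eq:solid}, $v=\tup{c,x,r,\refl t'}$ for $t'=t'_c(p',x)$. Since tupling is injective, membership in $\Phi(I)_d(p,z)$ gives $d=d_c$, $(p,x,r)\in\Theta_c$ and $\refl t'\in\Eq_{Z_d(p)}(t_c(p,x),z)$. Apply Lemma~\ref{lem:path}(2).
\end{proof}

\subsection{Modeling eliminators}

\emph{Elimination data} for a signature $\sigma$ consist of sets $Q_d(p,z,v)$ for $v\in I_d(p,z)$, which must be in $\cK$ in fibrant mode, and of elements
\[F_c(p,x,r,h)\in Q_{d_c}\bigl(p,t_c(p,x),\tup{c,x,r,\refl t_c(p,x)}\bigr).\]
The latter are given for all $(p,x,r)\in\Theta_c$ and all $h_j\in\prod_{y\in W_{cj}(p,x)}Q_{d_{cj}}(q_{cj},u_{cj},\app(r_j,y))$. Here and below $q_{cj}$ and $u_{cj}$ are evaluated at $(p,x,y)$.

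\begin{lemma}\label{lem:elim}
There is an operation that assigns to elimination data $(\sigma,Q,F)$ and $v\in I_d(p,z)$ an element $E_d(p,z,v)\in Q_d(p,z,v)$, such that for $(p,x,r)\in\Theta_c$ and $t=t_c(p,x)$,
\begin{gather}
E_{d_c}(p,t,\tup{c,x,r,\refl t})=F_c(p,x,r,h),\label{eq:iota}\\
\text{where }h_j=\lam_{W_{cj}(p,x)}\bigl(y\mapsto E_{d_{cj}}(q_{cj},u_{cj},\app(r_j,y))\bigr).\label{eq:ih}
\end{gather}
\end{lemma}
\begin{proof}
Working over the simplicial set of all elimination data, we define $E^\xi$ on $X^\xi$ by recursion on $\xi$. An element of $X^{\xi+1}_d(p,z)$ is uniquely of the form $\tup{c,x,r,e}$, and $r_j\in R_{cj}[X^\xi](p,x)$. So \eqref{eq:ih} with $E^\xi$ in place of $E$ defines a sequence $h$ on which $F_c$ is defined.

Put $t=t_c(p,x)$. For every $z'\in Z_d(p)$ and $e'\in\Eq_{Z_d(p)}(t,z')$, the tuple $\tup{c,x,r,e'}$ lies in $I_d(p,z')$. We may therefore set $C(z',e')=Q_d(p,z',\tup{c,x,r,e'})$ and
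\[E^{\xi+1}_d(p,z,\tup{c,x,r,e})=J\bigl(Z_d(p),t,C,F_c(p,x,r,h);z,e\bigr).\]
By induction each $E^\xi$ extends the earlier ones, so we can take unions at limits. Let $E=E^{\kappa_N}$. Since $\Phi(I)=I$, also $E=E^{\kappa_N+1}$. Equation \eqref{eq:iota} is then the equation for $J$ in Lemma~\ref{lem:path}(4).
\end{proof}

\begin{definition}\label{def:elim}
We put $\sem{\Elim(t;D.d;a;Q;f)}\rho=E_d(\sem a\rho,z,\sem t\rho)$. This is defined when:
\begin{itemize}
\item $D$ has a signature at $\rho$, and $\sem a\rho\in P$;
\item the functions $\app(\sem{Q_{d'}}\rho,p,z,v)$ and $\app(\sem{f_c}\rho,p,x,r_1,h_1,\dots,r_k,h_k)$ form elimination data for this signature, and these are the data used for $E$;
\item $\sem t\rho\in I_d(\sem a\rho,z)$ for some $z\in Z_d(\sem a\rho)$.
\end{itemize}
\end{definition}

The index $z$ is unique by Lemma~\ref{lem:path}(2), because $\sem t\rho$ determines $c$, $x$ and $e$. The definition does not mention the sort of the motives, so no coherence between levels is required.

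\subsection{Proof of soundness}

\begin{lemma}[Weakening and substitution]\label{lem:subst}
The definedness and the value of $\sem t\rho$ depend only on the values of $\rho$ at the free variables of $t$. If $\sem u\rho$ is defined, then $\sem{t[u/x]}\rho$ is defined exactly when $\sem t\rho[x\mapsto\sem u\rho]$ is, and the two are equal. The same statements hold for signatures of blocks and for simultaneous substitutions.
\end{lemma}
\begin{proof}
By induction on $t$, with bound variables chosen fresh. The variable case is immediate. Every other clause, including its condition of definedness, uses the immediate subterms only through their interpretations at $\rho$ with the bound variables reassigned. The components of a block count as subterms.
\end{proof}

Write $\rho\models\Gamma$ if each entry of $\Gamma$ holds at $\rho$, in the following sense. An entry $x:A$ holds if $\sem A\rho$ is a set containing $\rho(x)$. An entry $x:=t:A$ holds if in addition $\rho(x)=\sem t\rho$. An entry $D$ holds if it has a signature at $\rho$.

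Call $\Gamma$ \emph{valid} if, for each entry and each $\rho$ satisfying the entries before it, the following is true: for $x:A$, the value $\sem A\rho$ is a set; for $x:=t:A$, it is a set containing $\sem t\rho$; for $D$, the block has a signature at $\rho$. By Lemma~\ref{lem:subst}, if $\rho\models\Gamma$ and $a\in\sem A\rho$, then $\rho[x\mapsto a]\models\Gamma,x:A$, and similarly for definitions.

\begin{theorem}[Soundness]\label{thm:sound}
Let $1\le N\le\omega$, and let $\kappa_i$, $i\le N$, be increasing inaccessible cardinals. For judgements of \two{} derived using only levels below $N$, the following hold in the internal logic of simplicial sets.
\begin{enumerate}
\item If $\WF(\Gamma)$, then $\Gamma$ is valid.
\item If $\Gamma\vdash t:A$, then $\Gamma$ is valid, and $\sem A\rho$ is a set containing $\sem t\rho$ for all $\rho\models\Gamma$.
\item If $\Gamma\vdash t\simeq t':A$, then the conclusions of (2) hold, and $\sem t\rho=\sem{t'}\rho$ for all $\rho\models\Gamma$.
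\item If $\Gamma\vdash A\preceq B$ and $\rho\models\Gamma$, then $\sem A\rho$ and $\sem B\rho$ are sets and $\sem A\rho\subseteq\sem B\rho$.
\item If $\Gamma\vdash D\preceq D'$ and $\rho\models\Gamma$, then $D$ and $D'$ have signatures $\sigma\le\sigma'$ at $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on the derivation and apply Lemma~\ref{lem:subst} without further mention. Every rule for typing or equality has a premise that yields the validity of $\Gamma$ or of an extension of it. So for these rules it remains to treat a given $\rho\models\Gamma$.
\begin{itemize}
\item \textsc{WF-empty}, \textsc{WF-hyp}, \textsc{WF-def}. These follow from the induction hypothesis, since the members of $\sem s$ are sets.

\item \textsc{Sort}, \textsc{Cum-Sort}. The object $\sem\Prop$ is a countable simplicial subset of $\cS^0$, so it is both a subset and a member of $\cS^0$. Moreover $\cS^i$ is a subset and a member of $\cS^{i+1}$. The interpretations of the fibrant sorts are the intersections of these with $\cK$, and they are themselves in $\cK$ by Lemma~\ref{lem:universe}.

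\item \textsc{Var}, \textsc{Delta}. These hold by the definition of $\rho\models\Gamma$.

\item \textsc{Let}, \textsc{Zeta}. Validity of the extended context shows that $\rho[x\mapsto\sem t\rho]$ satisfies it. Apply the induction hypothesis at this environment.

\item \textsc{Prod}. The product is a set by Lemma~\ref{lem:small}. If $\ell_2\ge0$, the same lemma puts it in $\cS^{\max(\ell_1,\ell_2)}$. If $\ell_2=-1$, it is contained in $\{*\}$ by Lemma~\ref{lem:trace}(2). If both sorts are fibrant, it is in $\cK$ by Lemma~\ref{lem:fibrant}.

\item \textsc{Lam}, \textsc{App}, \textsc{Beta}. These follow from the definition of $\prod$ and Lemma~\ref{lem:trace}(1).

\item \textsc{Eta}. We have $\sem t\rho=\lam_{\sem A\rho}f$ for some $f$, and $f(a)=\app(\sem t\rho,a)$ for $a\in\sem A\rho$.

\item \textsc{Ind-WF}. The first premise gives the validity of $\Gamma$ and shows that $P$ and $Z_d$ are semantic telescopes at each $\rho\models\Gamma$. The other premises give, one by one, the remaining conditions on a signature.

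\item \textsc{Ind-type}, \textsc{Ind-constr}. The block has a signature at $\rho$. The first rule holds by Lemma~\ref{lem:ind}. For the second, $R_{cj}$ is interpreted by $R_{cj}[I]$, so the type of $D.c$ is interpreted by $\prod_{(p,x,r)\in\Theta_c}I_{d_c}(p,t_c(p,x))$. This set contains $\con_c$.

\item \textsc{Ind-Elim}. The premises on $Q$ and $f$ say that their interpretations give elimination data. In fibrant mode we use $\sem s\subseteq\cK$. The value $\sem{D.d\,a\,b}\rho$ is a set and hence solid. By \eqref{eq:solid}, the values of $a$ and $b$ form a state, and this set is $I_d(\sem a\rho,\sem b\rho)$. So Definition~\ref{def:elim} applies, and Lemma~\ref{lem:elim} gives the required membership.

\item \textsc{Iota}. As in the previous case, $\sem t\rho\in I_d(\sem a\rho,\sem b\rho)$. Since $\sem t\rho$ is defined, $D'$ has a signature. Lemma~\ref{lem:con} shows that the values of $a,w,r$ lie in $\Theta_c$ and that the left side of the equation is the left side of \eqref{eq:iota}. In the term $h_j$, the eliminator has the same elimination data and is applied to a member of $I_{d_{cj}}(q_{cj},u_{cj})$. So $h_j$ is interpreted by \eqref{eq:ih}, and the right sides agree as well.

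\item Congruence rules. Equal interpretations of the subterms give equal interpretations of the terms, and membership follows as in the corresponding typing rule. Reflexivity, symmetry and transitivity are immediate.

\item \textsc{Cum-Prod} holds because $\prod$ is monotone. The rules \textsc{Cum} and \textsc{Eq-Cum}, and transitivity and weakening of subtyping, are immediate for inclusions.

\item \textsc{Ind-leq}. Both blocks are in $\Gamma$ and so have signatures. The premises, taken entry by entry at $p\in P\cap P'$, are the conditions for $\sigma\le\sigma'$.

\item \textsc{C-Ind}. Both types are interpreted by sets. By \eqref{eq:solid}, $\sem a\rho=(p,z)$ gives a state of each signature, and the two sets are $I_d(p,z)$ and $I'_d(p,z)$. Apply Lemma~\ref{lem:mono}.

\item \textsc{Ind-Eq}. Two sets that include each other are equal.

\item \textsc{Constr-Eq}. By \eqref{eq:solid}, $\sem{D.d\,a}\rho=I_d(p,z)$ for a state with $(p,z)=\sem a\rho$. By the premises, both terms are interpreted in this set. Write $\sem w\rho=(p',x,r)$. By Lemma~\ref{lem:con}, both values equal $\tup{c,x,r,\refl z}$.\qedhere
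\end{itemize}
\end{proof}

\subsection{The model and axioms of type theory}

In the axioms of level $i$, we write $\Sigma$ and $=$ for the types of the blocks $\Sigma_{i+1}$ and $\mathsf{Id}_{i+1}$ of Example~\ref{ex:id}. Put $\bot\equiv\Pi P{:}\Prop^\fib.\,P$ and $\neg A\equiv A\to\bot$, and for $g:A\to B$,
\begin{align*}
\isContr\,X&\equiv\Sigma x{:}X.\,\Pi y{:}X.\,x=y,&\isEquiv\,g&\equiv\Pi b{:}B.\,\isContr(\Sigma a{:}A.\,g\,a=b),\\
\isProp\,X&\equiv\Pi x,y{:}X.\,x=y,&\isSet\,X&\equiv\Pi x,y{:}X.\,\isProp(x=y).
\end{align*}
The axioms are
\begin{align*}
\mathrm{UA}_i&\equiv\Pi B{:}\Type^\fib_i.\,\isContr(\Sigma A{:}\Type^\fib_i.\,\Sigma g{:}A\to B.\,\isEquiv\,g),\\
\mathrm{PI}_i&\equiv\Pi P{:}\Prop^\fib.\,\isProp\,P,\\
\mathrm{DN}_i&\equiv\Pi A{:}\Type^\fib_i.\,\isProp\,A\to\neg\neg A\to A,\\
\mathrm{AC}_i&\equiv\Pi X{:}\Type^\fib_i.\,\Pi Y{:}X\to\Type^\fib_i.\,\isSet\,X\to(\Pi x{:}X.\,\neg\neg Y\,x)\to\neg\neg\,\Pi x{:}X.\,Y\,x.
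\end{align*}
The first is a standard equivalent form of univalence \citep[\S5.8]{HoTT}. In its presence, $\mathrm{DN}$ is excluded middle for h-propositions. With $\mathrm{PI}$ and $\mathrm{DN}$, the type $\neg\neg A$ is a propositional truncation of $A$, so that $\mathrm{AC}$ is choice over h-sets.

\begin{theorem}\label{thm:axioms}
If $i+2<N$, the interpretations of $\mathrm{UA}_i$, $\mathrm{PI}_i$, $\mathrm{DN}_i$ and $\mathrm{AC}_i$ each have a vertex.
\end{theorem}
\begin{proof}
The two blocks have no recursive arguments, so $I=\Phi(\emptyset)$ for them. For $\Sigma$, the index telescope has one element and $e$ is the unique path in it, so $I$ is isomorphic to the dependent sum. For $\mathsf{Id}$, only $e$ varies, so $I$ is isomorphic to the fibrewise path space. Thus $\Sigma$, $\Pi$ and $=$ are interpreted, up to isomorphism, by composition, dependent product and path fibrations. We can now follow the usual arguments for the simplicial model \citep{KL21,KL20}. Note that dependent products preserve trivial fibrations, because pullbacks preserve monomorphisms.

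\emph{Contractibility.} Let $X\to G$ be a fibration. A section of $\isContr\,X$ over $G$ gives a section of $X\to G$ and a deformation of $X$ onto it, so $X\to G$ is a trivial fibration. Conversely, if $X\to G$ is a trivial fibration, so is its path fibration over $X\times_GX$. Then $\isContr\,X\to G$ is a trivial fibration and has a section.

\emph{Equivalences.} Let $g:A\to B$ be a map of fibrations over $G$. The family $\Sigma a.\,g\,a=b$ over $B$ is the fibration in the mapping path factorization of $g$. It is trivial exactly when $g$ is a weak equivalence. By the previous paragraph, if $\isEquiv\,g$ has a section over $G$, then $g$ is a weak equivalence. If $g$ is a weak equivalence, then $\isEquiv\,g\to G$ is a trivial fibration.

\emph{Univalence.} It suffices to show that the family $\Sigma A.\,\Sigma g.\,\isEquiv\,g$ is a trivial fibration over $\cU^i$. A lifting problem against $G'\subseteq G$ consists of $B:G\to\cU^i$, $A':G'\to\cU^i$, a map $g':G'.A'\to G'.B$ over $G'$, and a section of $\isEquiv\,g'$. So $g'$ is a weak equivalence. Theorem~\ref{thm:KLV}(2) extends it, up to isomorphism, to a weak equivalence of small fibrations over $G$. Lemma~\ref{lem:realign} turns this into $A:G\to\cU^i$ and $g:G.A\to G.B$ that extend $A'$ and $g'$ strictly. Since $\isEquiv\,g\to G$ is a trivial fibration, the given section extends too.

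\emph{Proof irrelevance.} Any two members of a subset of $\{*\}$ are equal, and the constant path joins them.

\emph{Double negation.} We have $\sem\bot=\emptyset$. So $\neg\neg A$ has a vertex over a vertex $\gamma$ of the base exactly when the pullback of $A$ to $\gamma$ is non-empty. Let $G$ be the simplicial set of triples $(A,h,h')$ with $h$ in $\isProp\,A$ and $h'$ in $\neg\neg A$. The pullback of $A$ to a vertex of $G$ is a non-empty Kan complex whose path fibration has a section, so it is contractible. Hence $G.A\to G$ is a trivial fibration and has a section.

\emph{Choice.} Let $G$ be the simplicial set of the four arguments of $\mathrm{AC}_i$. By Lemma~\ref{lem:universe}, the conclusion is a union of components of $G$, so it suffices to show that it contains each vertex. At a vertex, $X$ is a Kan complex with contractible loop spaces, so its components are contractible, and $Y\to X$ is a fibration that is surjective on vertices. Choose a vertex in each component of $X$ and lift it to $Y$. The inclusion of the chosen vertices in $X$ is a trivial cofibration, so the lifts extend to a section.
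\end{proof}

\begin{corollary}[Consistency]\label{cor:main}
Assume that there are infinitely many inaccessible cardinals. Let $\Gamma$ be a well-formed context of \two{} consisting of blocks, definitions, and hypotheses whose types are among the $\mathrm{UA}_i$, $\mathrm{PI}_i$, $\mathrm{DN}_i$ and $\mathrm{AC}_i$. Then there are no $t$ and $s$ with $\Gamma\vdash t:\Pi X{:}s.\,X$. In particular:
\begin{enumerate}
\item \pCuIC{} is consistent, with arbitrary non-uniform parameters;
\item \pCuIC{} with the index condition is consistent with univalence for all its universes, together with proof irrelevance, excluded middle for h-propositions and choice for h-sets.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that there is such a derivation. Choose a finite $N$ that exceeds by at least three all the levels in it and in a derivation of $\WF(\Gamma)$. By Theorem~\ref{thm:sound}, $\Gamma$ is valid. Going through its entries in order, we build a vertex $\rho$ of the simplicial set of environments with $\rho\models\Gamma$. Blocks and definitions are handled by validity, and hypotheses by Theorem~\ref{thm:axioms}. Then $\sem t\rho\in\prod_{X\in\sem s}X$. Applying it to $\emptyset\in\sem s$ gives a vertex of the empty simplicial set, which is impossible. Statements (1) and (2) are the cases of the ordinary and the fibrant fragment.
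\end{proof}

The last result shows that the restriction in (2) is needed. Its proof uses the Burali-Forti argument and free groups in the manner of \citet{BCDE}.

\begin{proposition}\label{prop:sharp}
In \pCuIC{} without the index condition, the univalence axioms for the sorts $\Type_i$ are jointly inconsistent.
\end{proposition}
\begin{proof}
We reason inside the type theory. Call a type \emph{small} if it is equivalent to a type in $\Type_0$. The identity family over $A:\Type_k$ may now be declared in $\Type_0$, since its constructor has no arguments. This family is equivalent to the usual one, so all identity types are small. By univalence an h-proposition $P$ is equivalent to $P=\mathbf 1$, so all h-propositions are small. Propositional truncations, and set quotients in $\Type_1$, therefore exist by their impredicative definitions.

Let $O:\Type_1$ be the h-set of ordinals in $\Type_0$. It is itself an ordinal, and each of its elements is isomorphic to the initial segment below that element \citep[\S10.3]{HoTT}. Let $F$ be the free group on $O$. The map $O\to F$ is injective, without any assumption of decidable equality \citep[Chapter X]{MRR}. Left translations then embed $O$ in the type of self-equivalences of the set $F$. By univalence that type is equivalent to $F=F$, and so it is small. The fibres of the embedding and the order relation of $O$ are h-propositions, hence small. So $O$ is isomorphic to an ordinal in $\Type_0$, and thus to a proper initial segment of itself. This contradicts well-foundedness.
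\end{proof}

\paragraph{Scope.} The classical axioms above concern the fibrant sorts only. The ordinary $\Prop$ is interpreted by the subobject classifier, which is not Boolean. The model gives no information about normalization, and we have not treated inductive types in $\Prop$, nested or higher inductive types, or contravariant subtyping of products.

\end{document}
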